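# Column Thresholding without a Spike: One Power Law Solves Sparse PCA on Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of $v^\top Wv$ over $k$-sparse unit vectors, where $W$ is a $d\times d$ GOE matrix and $k=o(d)$. Column thresholding is known to benefit from a non-uniform planted spike. We ask whether it can benefit from non-uniformity of its own choosing when nothing is planted. For every amplitude profile, we determine the largest value that exists and the largest value reachable by reading few columns. For large $k$, equal amplitudes reach a fraction $2\sqrt2/3$ of the optimum. Amplitudes decaying like $t^{-1/4}$ reach a fraction $1-o(1)$ in $O(kd)$ operations, and every near-optimal algorithm that reads few columns must approximate this power law. A parameter-free variant is asymptotically optimal for compressible spikes at every signal strength. It also attains both restricted isometry constants of a Gaussian matrix to leading order.

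## 1. Introduction

We study the sparse PCA program

$$\lambda_{\max}(Y,k)=\max\{v^\top Yv:\ \|v\|_2=1,\ \|v\|_0\le k\},\qquad Y=\beta uu^\top+W. \tag{1}$$

Here $u\in\mathbb R^d$ is a unit vector with $s\le k$ nonzero entries, and $\beta\ge0$. The noise $W\sim\mathrm{GOE}(d)$ has variance $1$ off the diagonal and $2$ on it.

Cai, Xian & Ying (2026) estimate $u$ by thresholding the column of $Y$ with the largest diagonal entry, and then run a local method on (1). The signal strength they need drops from $\widetilde\Omega(s)$ to $\widetilde\Omega(\sqrt s)$ when $u$ has an entry of constant size. In their work, non-uniformity is an assumption on the data. However, (1) leaves the amplitudes of $v$ free, so an algorithm can be non-uniform on purpose, even at $\beta=0$. This raises a question that seems not to have been considered:

> Does a self-chosen non-uniform profile make (1) easier, and which profile is best?

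**Statistical limits** Let $L=\log(ed/k)$. Cai, Jiang & Li (2021) showed that $\lambda_{\max}(W,k)\approx2\sqrt{kL}$ for slowly growing $k$. For fixed $k$, Feng et al. (2022) found the fluctuations of this value and the law of the maximizer. For Gram matrices, the extreme sparse eigenvalues give the restricted isometry constants. Blanchard et al. (2011) and Bah & Tanner (2014) bound these from above, and Dong et al. (2026) obtain the sharp threshold for fixed $k$. None of these results provides an efficient algorithm for growing $k$.

**Polynomial-time algorithms** Earlier guarantees on noise lose a constant factor.

*Equal weights.* For the large average submatrix problem, the greedy procedure of Gamarnik & Li (2018) reaches $2\sqrt2/3\approx0.943$ of the optimum, and an overlap gap appears before the optimum is reached. Bhamidi et al. (2025) proved this ratio optimal among online algorithms and conjectured it optimal in polynomial time. For tensors of order $p$, their ratio is $2\sqrt p/(p+1)$.

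*A single column.* Li et al. (2019) bound restricted isometry constants from below by thresholding one column of the Gram matrix. When the constants are small, this construction loses a factor $\sqrt2$.

Gamarnik & Li (2018, Section 6) also asked whether a principal minor with near-maximal top eigenvalue can be found efficiently; see Feng et al. (2022).

**Profiles and three regimes** A *profile* is a unit vector $w\in\mathbb R^k$ with $w_1\ge\dots\ge w_k\ge0$. The profile of a $k$-sparse unit vector is the list of its $k$ largest magnitudes. Set

$$E_t=w_1^2+\dots+w_t^2,\qquad A_t=E_t^2,\qquad 0\le t\le k,$$

and let $\bar A$ be the least concave majorant of $A$ on $\{0,\dots,k\}$. Define

$$\Gamma(w)=\frac1{\sqrt k}\sum_{t=1}^k\sqrt{A_t-A_{t-1}},\qquad \bar\Gamma(w)=\frac1{\sqrt k}\sum_{t=1}^k\sqrt{\bar A_t-\bar A_{t-1}}. \tag{2}$$

Consider the task of finding $v$ with profile $w$ and $v^\top Wv\ge2\rho\sqrt{kL}$. We show that, as $d/k\to\infty$, it has three regimes, with each inequality holding by a fixed margin.

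- **Impossible:** if $\rho>\bar\Gamma(w)$, no such vector exists.
- **Hard:** if $\Gamma(w)<\rho<\bar\Gamma(w)$, such vectors exist, but no algorithm reading $k(d/k)^{o(1)}$ columns finds one.
- **Easy:** if $\rho<\Gamma(w)$, one can be found from $k$ columns in $O(kd)$ operations.

**Our contributions**

- We establish these regimes for all profiles and all $k=o(d)$. Exactly one profile has $\Gamma=1$, namely
$$w^*_t=\Big(\frac{\sqrt t-\sqrt{t-1}}{\sqrt k}\Big)^{1/2}\approx(4kt)^{-1/4}. \tag{3}$$
With this profile, (1) on noise is solved to a factor $1-o(1)$. This answers the algorithmic question of Gamarnik and Li for sublinear $k$. An analogous profile gives the ratio $1-o(1)$ for sparse tensor maximization.
- We determine the value of (1) to leading order for every spike and every $\beta$. A parameter-free algorithm attains it at every $\beta$ for a class of non-uniform spikes that includes power laws with $\|u\|_\infty=\Omega(1)$.
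- For Gaussian Gram matrices, the same algorithm attains the largest and the smallest sparse eigenvalue to leading order.

Several ingredients have earlier sources. Greedy selection is an established heuristic for sparse PCA (Moghaddam et al., 2005; d'Aspremont et al., 2008) and for restricted isometry constants (Dossal et al., 2010). Our contribution is the choice of weights and the proof of optimality. Decaying weights that make a successive procedure optimal are known in coding theory as power allocation (Joseph & Barron, 2014; Venkataramanan et al., 2014). The pair $(\bar\Gamma,\Gamma)$ parallels the ground state and the algorithmic threshold of the continuous random energy model (Bovier & Kurkova, 2004; Addario-Berry & Maillard, 2020). There the covariance function is given, whereas here the algorithm designs it. The exponent $1/4$ also appears in a planted problem, as the point where the sample bound of Xu et al. (2025) reaches order $s\log d$.

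**Notations:** We write $\ell=L-2\log L$ and $\Delta=\sqrt{k\log L}$. The letter $C$ denotes universal constants. Throughout, $d/k$ exceeds a large universal constant. Asymptotic statements refer to any sequence with $d/k\to\infty$, so that $\Delta=o(\sqrt{kL})$. For a sparse unit vector $v$, the quantities $E_t(v)$ and $\Gamma(v)$ are those of its profile. The support of $u$ is $\mathcal T$, and we take $\mathcal T=\emptyset$ for pure noise. For a symmetric matrix $B$, $B_S$ is a principal submatrix and $\|B\|$ is the spectral norm.

## 2. Weighted column thresholding

### 2.1. Algorithm

Adding a new coordinate $j$ with amplitude $a$ to a vector $x$ changes the objective by

$$2a(Yx)_j+a^2Y_{jj}. \tag{4}$$

At $x=0$, the best index is the pivot $\arg\max_jY_{jj}$ of column thresholding. At later steps, (4) scores the entries of a weighted combination of the columns already chosen.

For $Y=W$ and fixed $x$, the score (4) is a centered Gaussian with variance $2[(\|x\|_2^2+a^2)^2-\|x\|_2^4]$. Over $k$ steps these variances sum to $2$ for every profile, and each step gains about $\sqrt{2L}$ standard deviations. The total gain is therefore largest when the variances are equal. Equal amplitudes give too little variance to the early steps, and (3) corrects this exactly.

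---

**Algorithm 1** Weighted Column Thresholding

1. **Input:** symmetric matrix $Y$, profile $w\in\mathbb R^k$
2. $x\leftarrow0$
3. **for** $t=1,\dots,k$: choose an unused index $j_t$ maximizing $2w_t(Yx)_j+w_t^2Y_{jj}$, and set $x\leftarrow x+w_te_{j_t}$
4. **Output:** $\hat v=x$

---

The following proposition, proved in Appendix A.3, collects the properties of (2).

**Proposition 2.1.** *Let $w$ be a profile.*

*(i) $\Gamma(w)\le\bar\Gamma(w)\le1$. The first inequality is an equality exactly when $A$ is concave, and the second exactly when $A_t\le t/k$ for all $t$.*

*(ii) $\max_t|A_t-t/k|\le\sqrt{1-\Gamma(w)^2}$, and $\Gamma(w)=1$ exactly when $w=w^*$.*

*(iii) If $x\in\mathbb R^k$ has profile $w$ and $q_t=x_1^2+\dots+x_t^2$, then*
$$\gamma(x):=\sum_{t=1}^k\sqrt{q_t^2-q_{t-1}^2}\le\sqrt k\,\Gamma(w).$$

### 2.2. Computational Complexity

Each step makes one pass over $d$ scores and updates $Yx$ with one new column. Algorithm 1 therefore uses $O(kd)$ arithmetic operations and reads only the diagonal and $k$ columns. Exhaustive search examines $\binom dk$ supports.

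### 2.3. Theoretical analysis

#### 2.3.1. OBJECTIVE VALUE

**Theorem 2.2.** *Let $Y=W$. With probability at least $1-L^{-k}$, simultaneously for all profiles $w$, Algorithm 1 returns $\hat v$ with $\hat v^\top W\hat v\ge2\sqrt{k\ell}\,\Gamma(w)$. On the same event, the choice $w=w^*$ gives*

$$2\sqrt{k(L-2\log L)}\ \le\ \hat v^\top W\hat v\ \le\ \lambda_{\max}(W,k)\ \le\ 2\sqrt{k(L+6\log L)}.$$

The proof is in Appendix A.4. The approximation ratio is $1-O(\log L/L)$, whether $k$ is bounded, polynomial in $d$, or nearly linear. The next result, proved in Appendix A.5, gives the best value that exists with a given profile.

**Theorem 2.3.** *For any sequence of profiles $w$,*

$$\max\{v^\top Wv:\ v\text{ has profile }w\}=2\sqrt{kL}\,\big(\bar\Gamma(w)+o_{\mathbb P}(1)\big).$$

As an example, take $w_t\propto t^{-\alpha}$ with $0\le\alpha<1/2$, and let $k\to\infty$. Then $A_t\approx(t/k)^{2-4\alpha}$, and the Riemann sums in (2) have the following limits.

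| Decay exponent | Reachable, $\Gamma$ | Existing, $\bar\Gamma$ |
|---|---|---|
| $\alpha=0$ | $2\sqrt2/3$ | $1$ |
| $0<\alpha<1/4$ | $2\sqrt{2-4\alpha}/(3-4\alpha)$ | $1$ |
| $\alpha=1/4$ | $1$ | $1$ |
| $1/4<\alpha<1/2$ | $2\sqrt{2-4\alpha}/(3-4\alpha)$ | same as $\Gamma$ |

With too little decay, optimal vectors exist but are out of reach. With too much, they no longer exist.

#### 2.3.2. NECESSITY OF THE POWER LAW

A *$Q$-column algorithm* sees the diagonal of $W$, adaptively reads at most $Q$ columns, and outputs a $k$-sparse unit vector. It may use randomness and unlimited computation. In particular, it may choose its support and amplitudes after all of its queries.

**Theorem 2.4.** *With probability at least $1-L^{-k}$, the output $v$ of any given $Q$-column algorithm satisfies*

$$v^\top Wv\le2\sqrt{kL}\,\Gamma(v)+C\sqrt{k\log\big(L(1+Q/k)\big)}.$$

*Consequently, if $Q\le k(d/k)^{o(1)}$ and $v^\top Wv=(1-o_{\mathbb P}(1))\lambda_{\max}(W,k)$, then*
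$$\max_{t\le k}\big|E_t(v)-\sqrt{t/k}\big|\to0\quad\text{in probability}.$$

The proof is in Appendix A.6. By Theorem 2.3, every profile with $E_t\le\sqrt{t/k}$ for all $t$ carries a near-optimal vector. This is the region over which Feng et al. (2022) found the exact maximizer to be uniformly distributed for fixed $k$. Column algorithms attain the optimum only at the corner of this region where every constraint is tight.

#### 2.3.3. TENSORS

Fix $p\ge2$. Let $H(x)=\langle G,x^{\otimes p}\rangle$, where $G\in(\mathbb R^d)^{\otimes p}$ has independent standard Gaussian entries.

**Theorem 2.5.** *Run Algorithm 1 with the scores $H(x+w_te_j)-H(x)$ and the profile given by $E_t=(t/k)^{1/p}$. Then both $H(\hat v)$ and the maximum of $H$ over $k$-sparse unit vectors equal $(1+o_{\mathbb P}(1))\sqrt{2kL}$.*

The cost is $O(dk^p)$ operations. The proof is in Appendix A.7.

## 3. Adaptive column thresholding

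The weights (3) are tuned to Wigner noise. For other inputs, we let each step choose its own amplitude.

---

**Algorithm 2** Adaptive Column Thresholding

1. **Input:** symmetric matrix $Y$, sparsity $k$
2. $v^1\leftarrow e_{i_0}$, where $i_0=\arg\max_iY_{ii}$
3. **for** $t=2,\dots,k$: let $v^t$ maximize $v^\top Yv$ over unit vectors in $\bigcup_{j\in[d]}\mathrm{span}(v^{t-1},e_j)$
4. **Output:** $\hat v=v^k$

---

Write $\lambda_t=(v^t)^\top Yv^t$. This sequence is nondecreasing, and $\|v^t\|_0\le t$.

### 3.1. Computational Complexity

For each $j$, line 3 is an eigenvalue problem of size at most two. It is determined by $\lambda_{t-1}$, $v^{t-1}_j$, $(Yv^{t-1})_j$ and $Y_{jj}$. Algorithm 2 thus also uses $O(kd)$ operations and at most $k$ columns.

### 3.2. Theoretical results

**Theorem 3.1.** *With probability at least $1-L^{-k}$, the following hold for all $\beta\ge0$. Algorithm 2 satisfies $\lambda_1\ge2\sqrt\ell$ and $\lambda_{t+1}^2\ge\lambda_t^2+4\ell$ for $t<k$. Moreover,*

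$$\Big|\lambda_{\max}(Y,k)-\max_{0\le j\le k}\sqrt{\beta^2E_j(u)^2+4(k-j)L}\Big|\le C\Delta. \tag{5}$$

The proof is in Appendix A.8. At $\beta=0$, Algorithm 2 is asymptotically optimal. By Theorem 2.4, it then arrives at the power law (3) without being given it.

For a uniform spike with $s=k$, the value in (5) is $\max\{\beta,2\sqrt{kL}\}$. Solving (1) at every $\beta$ would then detect the spike in the regime conjectured to be hard (Brennan et al., 2018). Some condition on $u$ is therefore to be expected.

**Theorem 3.2.** *Suppose that $\|u\|_\infty\ge a$ for a constant $a>0$, and that $E_m(u)\to1$ for some $m=o(k)$. For every sequence $\beta\ge0$, the output of Algorithm 2 and every exact solution of (1) both satisfy*

$$v^\top Yv=(1+o_{\mathbb P}(1))\sqrt{\beta^2+4kL},\qquad \langle u,v\rangle^2=\frac{\beta}{\sqrt{\beta^2+4kL}}+o_{\mathbb P}(1).$$

The proof is in Appendix A.9. When $k\to\infty$, the hypotheses cover every spike whose nonzero magnitudes are proportional to $t^{-\alpha}$ with a fixed $\alpha>1/2$. At $\beta\asymp\sqrt{kL}$, the exact solution of (1) is an inconsistent estimator of such a spike. The proof shows that an early iterate of Algorithm 2 is consistent.

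Our last result concerns Gram matrices. Let $I(x)=(x-1-\log x)/2$, and let $\lambda_{\min}(Y,k)$ be the minimum corresponding to (1).

**Theorem 3.3.** *Let $Y=X^\top X/n$, where $X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries and $n\to\infty$. Let $x_-<1<x_+$ solve $nI(x)=kL$. Let $\hat v_\pm$ be the output of Algorithm 2 on $\pm Y$. Then the four ratios*

$$\frac{\hat v_+^\top Y\hat v_+-1}{x_+-1},\qquad\frac{\lambda_{\max}(Y,k)-1}{x_+-1},\qquad\frac{1-\hat v_-^\top Y\hat v_-}{1-x_-},\qquad\frac{1-\lambda_{\min}(Y,k)}{1-x_-}$$

*converge to one in probability.*

The proof is in Appendix A.10. The second and fourth numerators are the upper and lower restricted isometry constants of $X/\sqrt n$. Vectors attaining them to leading order can thus be computed from $X$ in $O(knd)$ operations.

## 4. Conclusions

Non-uniformity helps column thresholding even when the data contain no spike. The power law $t^{-1/4}$ solves sparse PCA on noise to leading order for every $k=o(d)$, and it is asymptotically the only profile with which few columns suffice. Our lower bound concerns column algorithms, and we do not prove it for all polynomial-time algorithms. We also leave open whether the ratio can tend to one when $k$ is proportional to $d$.

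## A. Proofs

Appendix A.1 lists known tools, and Appendix A.2 proves three technical lemmas. The results then follow in the order stated. We use two elementary facts throughout. For symmetric $B$ and $B'$, we have $\mathbb E\langle W,B\rangle\langle W,B'\rangle=2\langle B,B'\rangle$. For $0\le f\le k$, we have $\binom df\le e^{fL+k}$, because $f\log(k/f)\le k$.

### A.1. Auxiliary Lemmas

**Lemma A.1** (Haussler & Welzl, 1987; Blumer et al., 1989). *Draw $N\ge8/\varepsilon$ independent points from a probability measure on $\mathbb R^m$, and let $m+1\le D\le2N$. The probability that some closed halfspace of measure greater than $\varepsilon$ contains none of them is at most $2(2eN/D)^D2^{-\varepsilon N/2}$.*

**Lemma A.2** (see Boucheron et al., 2013; Vershynin, 2018). *The following hold, where all Gaussian processes are centered and continuous on a compact index set.*

*(a) If all variances are at most $\sigma^2$, the maximum exceeds its mean by $y$ with probability at most $e^{-y^2/2\sigma^2}$. The same bound holds for the lower tail.*

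*(b) If $\mathbb E(X_i-X_j)^2\ge\mathbb E(Z_i-Z_j)^2$ for all $i,j$, then $\mathbb E\max X_i\ge\mathbb E\max Z_i$.*

*(c) The unit sphere of $\mathbb R^m$ has a $(1/L)$-net $\mathcal N$ with at most $(3L)^m$ points. For symmetric $B$, $\|B\|\le(1-2/L)^{-1}\max_{x\in\mathcal N}|x^\top Bx|$. Moving a unit vector $x$ to its nearest net point changes $x^\top Bx$ by at most $2\|B\|/L$, and changes $xx^\top$ by at most $2/L$ in Frobenius norm.*

*(d) A $\mathrm{GOE}(m)$ matrix has expected norm at most $C\sqrt m$. The maximum of $m$ independent standard Gaussians has mean at least $\sqrt{2\log m}-C$.*

### A.2. Technical Lemmas

Let $Y$ be either the matrix in (1) or the Gram matrix of Theorem 3.3, with $\mathcal T=\emptyset$ in the latter case. For $S\subset[d]$, consider the points

$$r_j^S=\big((Y_{ij})_{i\in S},\,Y_{jj}\big),\qquad j\notin S\cup\mathcal T.$$

In the first case they do not depend on $\beta$ and are i.i.d. with law $\nu_S=\mathcal N(0,I_S)\otimes\mathcal N(0,2)$. In the second case they are i.i.d. given the columns of $X$ indexed by $S$, and $\nu_S$ denotes their conditional law. Set $\varepsilon_0=40kL/d=40eLe^{-L}$.

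**Lemma A.3.** *With probability at least $1-e^{-kL}$, for every $S$ with $|S|<k$, every closed halfspace of $\nu_S$-measure greater than $\varepsilon_0$ contains some $r_j^S$.*

*Proof.* Apply Lemma A.1 to $N=\lceil d/2\rceil$ of the points, with $D=2k$. A given $S$ fails with probability at most $2e^{2kL}2^{-10kL}$. There are at most $e^{kL}$ sets $S$, and $2e^{3kL}2^{-10kL}\le e^{-kL}$. $\square$

The event is uniform over sets and halfspaces, so both may depend on the data. In particular, every sparse vector can be improved by a definite amount.

**Lemma A.4.** *In model (1), the following hold on the event of Lemma A.3.*

*(a) If $x$ is supported in $S$, $|S|<k$ and $a\in\mathbb R$, then some $j\notin S$ satisfies*
$$2a(Yx)_j+a^2Y_{jj}\ge2\sqrt\ell\,\sqrt{(\|x\|_2^2+a^2)^2-\|x\|_2^4}.$$

*(b) If $v$ is a unit vector with $\|v\|_0<k$ and $\lambda=\max\{v^\top Yv,0\}$, then for some $j$ there is a unit vector $v'\in\mathrm{span}(v,e_j)$ with $v'^\top Yv'\ge\sqrt{\lambda^2+4\ell}$.*

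*Proof.* For (a), assume $a\ne0$. The left side is a linear function of $r_j^S$ whose variance under $\nu_S$ is
$$4a^2\|x\|_2^2+2a^4=2\big[(\|x\|_2^2+a^2)^2-\|x\|_2^4\big].$$
The inequality therefore defines a halfspace of measure

$$\mathbb P\{\mathcal N(0,1)\ge\sqrt{2\ell}\}\ge\frac{e^{-\ell}}{4\sqrt\ell}\ge\tfrac14L^{3/2}e^{-L}>\varepsilon_0. \tag{6}$$

For (b), put $q=\lambda/\sqrt{\lambda^2+4\ell}$ and apply (a) with $x=\sqrt q\,v$ and $a=\sqrt{1-q}$. The unit vector $x+ae_j$ has value at least $q\lambda+2\sqrt{\ell(1-q^2)}=\sqrt{\lambda^2+4\ell}$. $\square$

**Lemma A.5.** *With probability at least $1-2L^{-2k}$, every unit vector $v$ with $f\le k$ nonzero entries outside $\mathcal T$ satisfies*

$$|v^\top Wv|\le2\sqrt{fL\,(1-\|v_{\mathcal T}\|_2^4)}+C\Delta.$$

*If $\mathcal T=\emptyset$, then on the same event $\lambda_{\max}(W,k)\le2\sqrt{k(L+6\log L)}$.*

*Proof.* Let $P$ set the $\mathcal T\times\mathcal T$ block of a matrix to zero, and put
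$$\sigma(v)=\|P(vv^\top)\|_F=\sqrt{1-\|v_{\mathcal T}\|_2^4}.$$
Then $v^\top P(W)v\sim\mathcal N(0,2\sigma(v)^2)$. For each $F\subset\mathcal T^c$ of size $f\le k$, take the net of Lemma A.2(c) on $\mathbb R^{\mathcal T\cup F}$, and set $z_f^2=4fL+20k\log L$. All net points satisfy $|v^\top P(W)v|\le\sigma(v)z_f$, except with probability

$$\sum_{f=0}^ke^{fL+k}(3L)^{2k}\cdot2e^{-z_f^2/4}\le L^{-2k}.$$

On this event, $\|P(W)_{\mathcal T\cup F}\|\le z_f/(1-2/L)$, which gives the last claim. Moving to the net gives $|v^\top P(W)v|\le\sigma(v)z_f+6z_f/L$ for every unit $v$ supported in $\mathcal T\cup F$. The same argument without $P$, and with $F=\emptyset$, gives $\|W_{\mathcal T}\|\le2z_0$ except with probability $L^{-2k}$. Adding the two bounds completes the proof. $\square$

### A.3. Proof of Proposition 2.1

Write $p_t=A_t-A_{t-1}$ and $\pi_t=\bar A_t-\bar A_{t-1}$. Both are probability vectors, and $\pi$ is nonincreasing. We have $A=\bar A$ at the endpoints of every maximal linear piece of $\bar A$.

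(i) On each piece, $\pi_t$ is the average of $p$ over that piece. Strict concavity of the square root gives $\Gamma\le\bar\Gamma$, with equality exactly when $p=\pi$. Likewise $\bar\Gamma\le1$, with equality exactly when $\bar A_t=t/k$ for all $t$, that is, when $A_t\le t/k$ for all $t$.

(ii) By Cauchy–Schwarz,
$$|A_t-t/k|\le\tfrac12\sum_r\big|\sqrt{p_r}-k^{-1/2}\big|\big(\sqrt{p_r}+k^{-1/2}\big)\le\tfrac12\sqrt{(2-2\Gamma)(2+2\Gamma)}.$$
The identity $A_t=t/k$ for all $t$ characterizes $w^*$, and it gives $\Gamma=1$.

(iii) Suppose two adjacent entries have squares $a$ and $b$, in that order, and the preceding squares sum to $q$. They contribute $\sqrt{a(2q+a)}+\sqrt{b(2q+2a+b)}$ to $\gamma$. The sum of the two radicands does not depend on the order. Their product is $ab(2q+a)(2q+2a+b)$, which is largest when the larger entry comes first. Hence sorting by adjacent swaps never decreases $\gamma$. $\square$

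### A.4. Proof of Theorem 2.2

Work on the events of Lemmas A.3 and A.5. By Lemma A.4(a), step $t$ increases $x^\top Wx$ by at least $2\sqrt{\ell(A_t-A_{t-1})}$. Summing over $t$ gives $2\sqrt{k\ell}\,\Gamma(w)$. The remaining claims follow from $\Gamma(w^*)=1$ and Lemma A.5. $\square$

### A.5. Proof of Theorem 2.3

*Step 1: Lower bound.* We first show that

$$\Big(\sum_{t\in J}w_t^2\Big)^2\le\sum_{t\in J}\pi_t\qquad\text{for all }J\subset[k]. \tag{7}$$

Add the elements of $J$ one linear piece of $\bar A$ at a time, from left to right. Suppose the piece $(r,r']$ contains $m$ of them. The squared weights already added sum to at most $E_r$, and the new ones sum to at most $E_{r+m}-E_r$. The left side of (7) thus grows by at most $A_{r+m}-A_r\le\bar A_{r+m}-\bar A_r$. This is exactly the growth of the right side.

Now take $k$ disjoint blocks of $\lfloor d/k\rfloor$ indices. For a choice $\mathbf i=(i_1,\dots,i_k)$ of one index per block, define
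$$v_{\mathbf i}=\sum_tw_te_{i_t},\qquad X_{\mathbf i}=v_{\mathbf i}^\top Wv_{\mathbf i},\qquad Z_{\mathbf i}=\sum_t\sqrt{2\pi_t}\,g_{i_t},$$
where the $g_i$ are independent standard Gaussians. Both processes have variance $2$. If two choices agree exactly on $J$, their covariances in the two processes are twice the two sides of (7). Lemma A.2(b,d) gives
$$\mathbb E\max X_{\mathbf i}\ge\mathbb E\max Z_{\mathbf i}\ge2\sqrt{kL}\,\bar\Gamma-C\sqrt k.$$
By Lemma A.2(a), the maximum falls more than $2\Delta$ below its mean with probability at most $L^{-k}$.

*Step 2: Upper bound.* Fix $\delta\in(0,1)$, and let $C_\delta$ denote constants depending only on $\delta$. Let $t_0$ be the number of $t$ with $\sqrt{k\pi_t}>1/\delta$, so that $t_0\le\delta^2k$. For $t>t_0$, round $\sqrt{k\pi_t}$ to the next strictly larger multiple of $\delta$. This produces values $z_1>\dots>z_m\ge\delta$ on consecutive intervals $(t_{b-1},t_b]$, with $m\le\delta^{-2}+1$ and $t_m=k$. We have $A=\bar A$ at each of $t_0,\dots,t_m$.

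For $v=\sum_t\pm w_te_{i_t}$ with distinct indices, let $v^{(b)}$ be the sum of the first $t_b$ terms. Define
$$D_b=v^{(b)\top}Wv^{(b)}-v^{(b-1)\top}Wv^{(b-1)},\qquad M_b=\sum_{c=1}^bD_c/z_c.$$
For fixed $v$, the $D_b$ are independent, with variances
$$2(A_{t_b}-A_{t_{b-1}})\le2(t_b-t_{b-1})z_b^2/k.$$
Hence $\operatorname{Var}M_b\le2t_b/k$.

For a fixed set $S=\{i_1,\dots,i_{t_b}\}$, we have $|M_b|\le C_\delta\|W_S\|$. The maximum of $M_b$ over orderings and signs therefore has mean at most $C_\delta\sqrt k$. Apply Lemma A.2(a) with $y^2=(4t_b/k)(t_bL+2k\log L)$, and take a union bound over $S$ and $b$. With probability at least $1-mL^{-k}$,
$$M_b\le2t_b\sqrt{L/k}+C_\delta\Delta\qquad\text{for all }b\text{ and }v.$$
Summation by parts, with $z_{m+1}=0$, gives
$$\sum_bD_b=\sum_b(z_b-z_{b+1})M_b\le2\sqrt{L/k}\Big(z_1t_0+\sum_bz_b(t_b-t_{b-1})\Big)+C_\delta\Delta.$$
The expression in parentheses is at most $k(\bar\Gamma+3\delta)$. Lemma A.5 bounds $v^{(0)\top}Wv^{(0)}$ by $2\delta\sqrt{kL}+C\Delta$. Thus $v^\top Wv\le2\sqrt{kL}(\bar\Gamma+4\delta)+C_\delta\Delta$ for all $v$ with profile $w$, with probability tending to one. Since $\delta$ is arbitrary, the theorem follows. $\square$

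### A.6. Proof of Theorem 2.4

*Step 1: Indexing the noise by query time.* Condition on the internal randomness of the algorithm. After its output is determined, let it keep querying until it has read exactly $N=\min\{d,Q+k\}$ distinct columns $j_1,\dots,j_N$, including those in the support of the output.

Let $h\in\mathbb R^d$ and $G\in\mathbb R^{d\times N}$ have independent standard Gaussian entries. Set $W_{ii}=\sqrt2h_i$. At query $r$, set $W_{i,j_r}=G_{ir}$ for all $i\notin\{j_1,\dots,j_r\}$. Fill the entries that are never revealed independently. Since $j_r$ depends only on $h$ and the first $r-1$ columns of $G$, this gives $W$ and the queries their correct joint law.

For $R=\{r_1<\dots<r_k\}\subset[N]$ and an injection $\iota:[k]\to[d]$, define a symmetric $k\times k$ matrix $B^{R,\iota}$ by
$$B_{tt}=\sqrt2h_{\iota(t)},\qquad B_{tt'}=G_{\iota(t),r_{t'}}\quad(t'<t).$$
For fixed $(R,\iota)$, this matrix is $\mathrm{GOE}(k)$. Every $k\times k$ principal submatrix of $W$ on queried indices, listed in query order, has this form with $\iota(t)=j_{r_t}$. It thus suffices to bound
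$$F(R,x)=\max_\iota|x^\top B^{R,\iota}x|$$
uniformly over $R$ and unit vectors $x\in\mathbb R^k$.

*Step 2: The mean of $F(R,x)$.* Fix $R$ and $x$. Let $q_t$ be as in Proposition 2.1(iii), and put $\delta=1/L$. For $i\in[d]$, define
$$Z_{i,t}=\sum_{t'\le t}x_{t'}G_{i,r_{t'}},\qquad V_i=\max_{0\le t<k}\frac{Z_{i,t}^2}{q_t+\delta},\qquad U_i=\sqrt{V_i+h_i^2}.$$
Applying Cauchy–Schwarz to each term,
$$|x^\top B^{R,\iota}x|=\Big|\sum_t\big(2x_tZ_{\iota(t),t-1}+\sqrt2x_t^2h_{\iota(t)}\big)\Big|\le\sum_tc_tU_{\iota(t)},$$
where $c_t^2=2(q_t^2-q_{t-1}^2)+4\delta x_t^2$. We have $\sum c_t^2\le3$ and $\sum c_t\le\sqrt2\gamma(x)+2\sqrt{k/L}$. Since $\iota$ is injective, for every $\tau\ge0$,

$$F(R,x)\le\tau\big(\sqrt2\gamma(x)+2\sqrt{k/L}\big)+\Big(3\sum_{i=1}^d(U_i-\tau)_+^2\Big)^{1/2}. \tag{8}$$

We control $V_i$ by the classical method of mixtures. Averaging $\exp(\xi Z_{i,t}-\xi^2q_t/2)$ over $\xi\sim\mathcal N(0,1/\delta)$ shows that
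$$\sqrt{\frac{\delta}{q_t+\delta}}\,\exp\Big(\frac{Z_{i,t}^2}{2(q_t+\delta)}\Big)$$
is a martingale in $t$ with mean one. Doob's inequality gives $\mathbb P\{V_i\ge y\}\le\sqrt{1+L}\,e^{-y/2}$.

Let $\theta=1-1/L$. Integrating this tail gives $\mathbb Ee^{\theta V_i/2}\le L\sqrt{1+L}$. Also $\mathbb Ee^{\theta h_i^2/2}=\sqrt L$, so $\mathbb Ee^{\theta U_i^2/2}\le2L^2$. Choose $\tau^2=2(L+2\log L)/\theta$. Then $\tau\le\sqrt{2L}+1$, and
$$\sum_i\mathbb E(U_i-\tau)_+^2\le d\,\mathbb E(U_1^2-\tau^2)_+\le\frac{2d}\theta\,\mathbb Ee^{\theta(U_1^2-\tau^2)/2}\le2k.$$
Since $\gamma(x)\le\sqrt k$, (8) yields $\mathbb EF(R,x)\le2\sqrt L\,\gamma(x)+C\sqrt k$.

*Step 3: Uniformity.* Put $K=1+Q/k$. There are at most $(eK)^k$ sets $R$ and $(3L)^k$ net points $x$. Apply Lemma A.2(a) with $\sigma^2=2$ and $y^2=4k\log(3eKL^2)$. With probability at least $1-L^{-k}$,

$$F(R,x)\le2\sqrt L\,\gamma(x)+C\sqrt{k\log(KL)} \tag{9}$$

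for all $R$ and all net points. In particular, every $B^{R,\iota}$ has norm at most $4\sqrt{kL}+C\sqrt{k\log(KL)}$.

The $t$-th term of $\gamma(x)$ is the Frobenius norm of $xx^\top$ restricted to $\{(a,b):\max(a,b)=t\}$. Hence $|\gamma(x)-\gamma(x')|\le\sqrt k\,\|xx^\top-x'x'^\top\|_F$. Lemma A.2(c) now extends (9) to all unit $x$, with a larger $C$.

Proposition 2.1(iii) gives the first claim. Under the hypotheses of the second claim, the first claim and Theorem 2.2 force $\Gamma(v)\to1$ in probability. Proposition 2.1(ii) completes the proof. $\square$

### A.7. Proof of Theorem 2.5

Give each $j\in[d]$ its own array of independent standard Gaussians, indexed by the words in $(\{*\}\cup[k-1])^p$ that contain $*$. At step $t$, the score of an unused $j$ involves the entries of $G$ whose indices lie in $\{j_1,\dots,j_{t-1},j\}$ and include $j$. Read such an entry from the array of $j$, replacing $j$ by $*$ and each $j_r$ by $r$. Each newly revealed entry uses a position not read before, so the run has the correct law.

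These arrays define a step-$t$ score for every $j\in[d]$, whether used or not. The weights are deterministic, so for fixed $t$ the $d$ scores are i.i.d. centered Gaussians with variance $E_t^p-E_{t-1}^p=1/k$. By (6), the expected number exceeding $\sqrt{2\ell/k}$ is at least $40kL$. By the Chernoff bound, at least $k$ of them exceed it, except with probability $e^{-5kL}$. One of these indices is unused. Summing over the steps gives $H(\hat v)\ge\sqrt{2k\ell}$ with probability at least $1-ke^{-5kL}$.

For the upper bound, unit vectors satisfy
$$\mathbb E(H(v)-H(v'))^2=2(1-\langle v,v'\rangle^p)\le p\|v-v'\|_2^2.$$
Comparison with a linear process through Lemma A.2(b) bounds the expected maximum on a fixed support by $\sqrt{pk}$. Lemma A.2(a) and a union bound over at most $e^{kL}$ supports give $\max H\le\sqrt{pk}+\sqrt{2k(L+\log L)}$, except with probability $L^{-k}$. $\square$

### A.8. Proof of Theorem 3.1

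Work on the events of Lemmas A.3 and A.5, which do not depend on $\beta$. Lemma A.4(a) with $x=0$ and $a=1$ gives $\lambda_1\ge2\sqrt\ell$. Lemma A.4(b) gives the recursion.

For the upper bound in (5), let $v$ be feasible with $j$ nonzero entries in $\mathcal T$, and put $q=\|v_{\mathcal T}\|_2^2$. Then $\langle u,v\rangle^2\le qE_j(u)$. By Lemma A.5 and Cauchy–Schwarz,
$$v^\top Yv\le\beta E_j(u)\,q+2\sqrt{(k-j)L}\,\sqrt{1-q^2}+C\Delta\le\sqrt{\beta^2E_j(u)^2+4(k-j)L}+C\Delta.$$

For the lower bound, the case $j=0$ follows from $\lambda_k\ge2\sqrt{k\ell}$. For $j\ge1$, keep the $j$ largest entries of $u$ and normalize. By Lemma A.5, this vector has value at least $\beta E_j(u)-C\Delta$, which settles $j=k$. For $j<k$, applying Lemma A.4(b) $k-j$ times gives a feasible vector of value at least
$$\sqrt{(\beta E_j(u)-C\Delta)_+^2+4(k-j)\ell}.$$
Since $\sqrt k(\sqrt L-\sqrt\ell)\le C\Delta$, the triangle inequality in $\mathbb R^2$ finishes the proof. $\square$

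### A.9. Proof of Theorem 3.2

Work on the same events, and put $\Lambda=\sqrt{\beta^2+4kL}$. By (5), $\lambda_{\max}(Y,k)\le(1+o(1))\Lambda$. We show that $\lambda_k\ge(1-o(1))\Lambda$. If $\beta=o(\sqrt{kL})$, this follows from Theorem 3.1. Passing to subsequences, we may therefore assume $\beta=\Omega(\sqrt{kL})$.

*Step 1: The first $o(k)$ iterations find the spike.* Let $t_0=\lceil\sqrt{mk}\rceil$, so that $m=o(t_0)$ and $t_0=o(k)$. By Lemma A.5, $\|W_{\mathcal T\cup S}\|\le\epsilon\beta$ for all $|S|\le t_0$, where $\epsilon\to0$.

Fix $\zeta\in(0,1)$, and suppose that $\lambda_t\le(1-\zeta)\beta$ for some $t<t_0$. Write $v=v^t$, and choose the sign of $u$ so that $c=\langle u,v\rangle\ge0$. Since
$$\beta c^2+\epsilon\beta\ge\lambda_t\ge\lambda_1\ge\beta(a^2-\epsilon),$$
we have $c\ge a-o(1)$. Let $r=Yv-\lambda_tv$, and let $\bar u$ keep the $m$ largest entries of $u$. Eventually,
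$$\langle r,\bar u\rangle\ge\beta cE_m(u)-\epsilon\beta-\lambda_t\big(c+\sqrt{1-E_m(u)}\big)\ge\beta a\zeta/2.$$
Since $\|\bar u\|_1\le\sqrt m$, some $j\in\mathcal T$ has $|r_j|\ge\beta a\zeta/(2\sqrt m)$.

On $S'=\mathcal T\cup\operatorname{supp}v$, the vector $r$ is an orthogonal projection of $Y_{S'}v$, so $|r_j|\le2\beta$. Also $Y_{jj}-\lambda_t\ge-2\beta$. The vector $y=v+\frac{r_j}{2\beta}e_j$ therefore satisfies $\|y\|_2^2\le4$ and
$$y^\top(Y-\lambda_tI)y=\frac{r_j^2}\beta+\frac{r_j^2}{4\beta^2}(Y_{jj}-\lambda_t)\ge\frac{r_j^2}{2\beta}.$$
Hence $\lambda_{t+1}-\lambda_t\ge\beta a^2\zeta^2/(32m)$. Because $t_0/m\to\infty$ and $\lambda_t$ is positive and nondecreasing, eventually $\lambda_{t_0}\ge(1-\zeta)\beta$. In particular, $\langle u,v^{t_0}\rangle^2\ge1-\zeta-\epsilon$.

*Step 2: The remaining iterations.* Theorem 3.1 gives $\lambda_k^2\ge(1-\zeta)^2\beta^2+4(k-t_0)\ell$. Since $\zeta$ is arbitrary, $\lambda_k\ge(1-o(1))\Lambda$.

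*Step 3: The overlap.* Let $\beta$ be arbitrary again. Let $v$ be feasible with value at least $(1-o(1))\Lambda$, and put $\omega=\langle u,v\rangle^2\le\|v_{\mathcal T}\|_2^2$. Lemma A.5 gives
$$(1-o(1))\Lambda\le\beta\omega+2\sqrt{kL}\,\sqrt{1-\omega^2}.$$
The unit vectors $(\omega,\sqrt{1-\omega^2})$ and $(\beta,2\sqrt{kL})/\Lambda$ thus have inner product $1-o(1)$. Hence $\omega=\beta/\Lambda+o(1)$. $\square$

### A.10. Proof of Theorem 3.3

Set $\kappa=2\sqrt{4L+8L^2/n}$ and $D=L-2\kappa$. Then $4\sqrt L\le\kappa=o(L)$. Work on the event of Lemma A.3.

*Step 1: A change of measure.* Let $v$ be a unit vector with support $S$, where $|S|<k$. Put $y=Xv$ and $\lambda=\|y\|_2^2/n$, and assume $\lambda\notin\{0,1\}$. Choose $\mu$ on the same side of $1$ as $\lambda$ with $nI(\mu)=nI(\lambda)+D$. Let $q=(\lambda-1)/(\mu-1)\in(0,1)$. For a new column $\xi\in\mathbb R^n$, put $z=\sqrt q\,y+\sqrt{1-q}\,\xi$ and
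$$\psi(\xi)=\tfrac12\big(1-\tfrac1\mu\big)\|z\|_2^2-\tfrac12\big(1-\tfrac1\lambda\big)\|y\|_2^2-\tfrac n2\log\tfrac\mu\lambda.$$

Consider the bivariate Gaussian law with covariance $I_2+(\mu-1)\eta\eta^\top$, where $\eta=(\sqrt q,\sqrt{1-q})^\top$. This covariance has determinant $\mu$, and the first marginal has variance $\lambda$. Dividing the joint density of $n$ such pairs by their first marginal shows that $e^\psi=dP_1/dP_0$, where
$$P_0=\mathcal N(0,I_n),\qquad P_1=\mathcal N(by,\sigma^2I_n),\qquad b=\frac{(\mu-1)\sqrt{q(1-q)}}\lambda,\qquad\sigma^2=\frac\mu\lambda.$$

The conditional mean $\mathbb E_1\|z\|_2^2$ is an affine function of $\|y\|_2^2$, and it averages to $n\mu$ when $y\sim\mathcal N(0,\lambda I_n)$. Our $y$ has $\|y\|_2^2=n\lambda$, so $\mathbb E_1\|z\|_2^2=n\mu$. It follows that $\mathbb E_1\psi=nI(\mu)-nI(\lambda)=D$. Writing $\xi=by+\sigma g$ with $g$ standard Gaussian also gives
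$$D=\tfrac12\|by\|_2^2+nI(\sigma^2),\qquad\operatorname{Var}_1\psi=\sigma^2\|by\|_2^2+\tfrac n2(\sigma^2-1)^2.$$

Integrating $I'(x)=(x-1)/(2x)$ gives $I(x)\ge(x-1)^2/(4\max\{1,x\})$. Hence $\sigma^2\le2+4D/n$, and
$$\operatorname{Var}_1\psi\le2D\max\{1,\sigma^2\}\le\kappa^2/4.$$
By Chebyshev's inequality,
$$P_0\{\psi\ge D-\kappa\}\ge e^{-D-\kappa}P_1\{|\psi-D|\le\kappa\}\ge\tfrac34e^{-L+\kappa}>\varepsilon_0.$$

*Step 2: Progress of the algorithm.* The function $\psi$ is affine in $\langle y,\xi\rangle$ and $\|\xi\|_2^2$. The condition $\psi\ge D-\kappa$ is therefore a halfspace condition on $r_j^S$. By Lemma A.3, some column $j\notin S$ satisfies it. The value $\lambda'$ of the unit vector $\sqrt q\,v+\sqrt{1-q}\,e_j$ then obeys
$$\tfrac n2\big[(1-\tfrac1\mu)\lambda'-\log\mu\big]\ge nI(\lambda)+L-3\kappa.$$
The left side is the tangent line to the convex function $nI$ at $\mu$, evaluated at $\lambda'$. This tangent is nonpositive at $1$, and its slope has the sign of $\mu-1$. So $\lambda'$ lies on the same side of $1$ as $\mu$, and
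$$nI(\lambda')\ge nI(\lambda)+L-3\kappa.$$

The same argument with $S=\emptyset$, $y=0$, $q=0$ and $\lambda=1$ handles the first iteration, on either side of $1$. Each iterate of Algorithm 2 is at least as extreme as the vector just constructed. By induction, $\hat v_\pm^\top Y\hat v_\pm$ lies on the required side of $1$, and

$$nI(\hat v_\pm^\top Y\hat v_\pm)\ge(1-o(1))kL. \tag{10}$$

If the minimizing run reaches the value $0$, then (10) holds with $I(0)=\infty$.

For either root $x$ of $nI(x)=z$, the distance $|x-1|$ is an increasing concave function of $z$ that vanishes at $0$. Multiplying $z$ by $1+o(1)$ thus multiplies this distance by $1+o(1)$. So (10) bounds all four ratios below by $1-o(1)$.

*Step 3: Matching bounds.* For a fixed unit $v$, the chi-squared Chernoff bound gives $\mathbb P\{nI(v^\top Yv)>z\}\le2e^{-z}$. Take $z=kL+3k\log L$, with roots $x'_-<1<x'_+$. Use the nets of Lemma A.2(c) on all supports of size $k$, which have at most $e^{kL}(3L)^k$ points in total. With probability tending to one, every net point has value in $[x'_-,x'_+]$.

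Since $I(1-t)\ge I(1+t)$ for $0\le t<1$, we have $1-x'_-\le x'_+-1$. Lemma A.2(c), applied to $Y_S$ minus the identity, shows that every $k$-sparse unit vector has value within $4(x'_+-1)/L$ of $[x'_-,x'_+]$. This bounds the first two ratios above by $1+o(1)$.

For the last two ratios, pass to subsequences. If $kL/n$ is bounded, then $x'_+-1=O(1-x'_-)$, and the same estimate applies. If $kL/n\to\infty$, then $x_-\to0$, and the bound $\lambda_{\min}(Y,k)\ge0$ suffices. $\square$
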